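# Randomized Online Scheduling of Periodic Messages on a Shared Link: the Asymptotic Load Threshold Is 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Cloud-RAN, antennas exchange periodic messages with a data center through a shared link. Guiraud and Strozecki asked up to which load these messages can be scheduled without buffering. Their algorithms guarantee load $2/5$ when the whole instance is known, and load $0.618$ for messages of size one when scheduled messages may be moved.

We consider the online problem, in which messages arrive one at a time and are never moved. For randomized algorithms, on inputs fixed in advance, and as the ratio of the period to the message size grows, we prove that the threshold is exactly $3/4$. Below this load, one algorithm schedules every sequence of delays with probability arbitrarily close to one. This holds for every message size, and for different sizes of bounded ratio. Above this load, every online algorithm fails with probability bounded away from zero on an input with only two delays. For equal sizes, the threshold rises to $1$ when the delays are spread out, as random delays are.

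## 1 Introduction

In the Cloud-RAN architecture (C-RAN), each antenna sends a message to a remote processing unit once per period, and the answer comes back after a fixed delay. When many antennas share one link, their messages compete for it in both directions, and the latency budget leaves little room for buffers. *Periodic Message Assignment* (PMA) is the problem of choosing the sending times so that no two messages meet in either direction [1, 2]. The *load* is the fraction of the period during which the link is busy.

Guiraud and Strozecki [1] asked for the largest load at which PMA can always be solved, and studied the question mainly through greedy algorithms. These have a natural use. A network grows one antenna at a time, future delays are unknown, and moving a message disturbs a running flow. However, only the simplest algorithms of [1] work under these conditions. In the worst case they guarantee load $1/3$, or $1/2$ for messages of size one.

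This leads to the following question: *how much of the link can be filled when messages are revealed one by one and none is ever moved?* We show that, for randomized algorithms and long periods, **the answer is three quarters**, whatever the size of the messages.

#### Related Works

PMA was introduced in [2], and [1] is the closest work to ours. Its results are recalled in Table 1. `Compact 8-tuples` reorders the messages, and `Swap and Move` changes offsets already assigned. `Greedy Uniform` is online and approaches load $1$, but its analysis needs random delays and size one.

For size one, the offline problem is settled by a theorem of Hall [3]. If $d_1,\dots,d_P\in\mathbb Z_P$ sum to zero, there is an ordering $o_1,\dots,o_P$ of $\mathbb Z_P$ for which the $o_i+d_i$ are distinct. By adding dummy messages, every instance of size one and load below $1$ has a solution. The doubling reduction of [1] then gives offline loads approaching $1/2$ for any size. For time-sensitive networks, no-wait scheduling has been studied offline on daisy chains [4], and incremental scheduling has been treated with integer programs [5]. We know of no earlier tight load bound for online PMA.

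Several of our tools come from elsewhere. Thinning the edges of a graph so that each is selected with a prescribed probability is standard in online contention resolution [6, 7]. Our urn lemma belongs to the theory of negative dependence for balls and bins [8, 9]. Our blocks use the winnowing rule of [10]. Sec. 4 is a random greedy packing argument in the spirit of [11], applied to a variant of `Greedy Uniform`.

#### Contributions

Let $P$ be the period. Our main result is Theorem 9. Fix $\varepsilon>0$ and $\Lambda\ge1$, let the sizes lie in $[\tau,\Lambda\tau]$, and let $P/\tau$ be large enough. Then a randomized online algorithm schedules any fixed input of load at most $3/4-\varepsilon$ with probability at least $1-\varepsilon$. Theorem 1 shows that $3/4$ cannot be raised.

The upper bound is a short averaging argument, and it explains why reaching $3/4$ is delicate. At load $1/2$, the average delay has room for only a quarter of the period. An optimal algorithm must therefore keep *every* delay at this average or above, including delays that satisfy additive relations with earlier ones. Our algorithm first lets each offset be tried only once, which makes all correlations computable. It then recovers the offsets whose try failed, after a thinning that limits their conflicts.

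Theorem 10 shows that the loss comes from popular delays. For equal sizes and spread delays, every load below $1$ is achievable online. On random instances, [1] proves this for size one and obtains loads below $1/2$ for other sizes.

| Algorithm | Size | Load | Online, without moves |
|---|---|---|---|
| `First Fit` [1] | any | $1/3$ ($1/2$ for size 1) | yes |
| `Compact 8-tuples` [1] | any | $2/5$ | no |
| `Swap and Move` [1] | 1 | $0.618$ | no |
| `Greedy Uniform` [1] | 1 | $1-\varepsilon$, random delays | yes |
| Theorem 9 | any, bounded ratio | $3/4-\varepsilon$ (optimal) | yes |
| Theorem 10 | any | $1-\varepsilon$, spread delays | yes |

*Table 1. Guaranteed loads for large instances. The last three algorithms are randomized and succeed with probability close to one.*

#### Organization of the Paper

Sec. 2 gives the model and the upper bound. Sec. 3 shares the period among a bounded number of delays, and contains the main argument. Sec. 4 deals with delays that occur rarely. Sec. 5 combines the two methods.

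## 2 Modeling a Growing C-RAN Network

Times are elements of $\mathbb Z_P$. Intervals are taken on this cycle, and $\|x\|$ is the distance from $x$ to $0$. Message $i$ has an integer **size** $\tau_i\ge1$ and a **delay** $d_i\in\mathbb Z_P$. With **offset** $o_i$, it uses $[o_i,o_i+\tau_i)$ in the **first period** and $[o_i+d_i,o_i+d_i+\tau_i)$ in the **second period**. The two periods represent the two directions of the link. An assignment of offsets is **valid** if no time is used twice in the same period. The **load** is $\sum_i\tau_i/P$. In [1], all sizes equal $\tau$.

An **online algorithm** knows $P$ and the range of the sizes, but not the number of messages. It fixes each offset for good before seeing the next message. It **succeeds** if it gives a valid assignment to the whole input. The input is arbitrary, but does not depend on the random choices of the algorithm.

### 2.1 The Upper Bound

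**Theorem 1.** *Let $\varepsilon>0$. For every $P$, every $\tau$ and every online algorithm, there is an input with messages of size $\tau$, at most two delays and load at most $3/4+\varepsilon+2\tau/P$, on which the algorithm succeeds with prob**ability at most $1/(1+4\varepsilon)$.*

*Proof.* Send $\lceil P/(2\tau)\rceil$ messages of delay $0$. If they are scheduled, both periods have the same set $F$ of free times, and $|F|\le P/2$. Now draw $d$ uniformly and send $\lceil(1/4+\varepsilon)P/\tau\rceil$ messages of delay $d$. Success requires $|F\cap(F-d)|\ge(1/4+\varepsilon)P$. The mean of this quantity is $|F|^2/P\le P/4$. Markov's inequality gives the bound on average over $d$, hence for some $d$. ∎

### 2.2 From Large to Bounded Messages

**Lemma 2.** *Let $0<\delta<1$, $P\ge\tau$, and let all sizes lie in $[\tau,\Lambda\tau]$. The problem reduces online to one with period $P'=\lceil P/(\delta\tau)\rceil$ and sizes at most $K=\lceil2\Lambda/\delta\rceil+1$. The load is multiplied by at most $1+2\delta$.*

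*Proof.* Let $u=P/P'$, so that $\delta\tau/2\le u\le\delta\tau$. Represent $d_i$ in $[0,P)$, and set $d_i'=\lfloor d_i/u\rfloor$ and $\tau_i'=\lceil\tau_i/u\rceil+1$. Then $\tau_i'\le K$ and $u\tau_i'\le(1+2\delta)\tau_i$.

Suppose the new message receives offset $o'$. The real arcs of length $\tau_i$ starting at $uo'$ and $uo'+d_i$ lie in the arcs of the new message, scaled by $u$. Give the original message offset $\lceil uo'\rceil$. It then uses exactly the integers of these two arcs, so validity is preserved. ∎

### 2.3 Local Random Sets

Our algorithms draw independent, identically distributed **seeds** $\omega_x$, $x\in\mathbb Z_P$. A random set $S$ is **$C$-local** if its indicator at $x$ is a function of $(\omega_{x+v})_{v\in\Delta}$, where $|\Delta|\le C$ and neither $\Delta$ nor the function depends on $x$. One seed then affects at most $C$ elements of $S$. The bounded differences inequality [12] gives

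$$\Pr\big(|S|\le \mathbb E|S|-\alpha P\big)\le\exp(-2\alpha^2P/C^2).\tag{1}$$

We also use the Efron–Stein inequality [12]. If $\Phi$ is a function of independent variables and $\Phi^{(v)}$ is its value after resampling variable $v$, then $\operatorname{Var}\Phi\le\frac12\sum_v\mathbb E|\Phi-\Phi^{(v)}|^2$.

## 3 Frequent Delays

In this section we allocate space in bulk. A fixed finite sequence of **requests** $c_1,c_2,\ldots\in\mathbb Z_P$ is revealed online. Request $s$ must receive a set $A_s$ of density about $\gamma$. The sets $A_s$ must be pairwise disjoint, and so must the sets $A_s+c_s$. We assume that the **demand**, which is $\gamma$ times the number of requests, is less than $3/4$.

### 3.1 Blocks

The sets $A_s$ will hold messages, so they should consist of long intervals. We arrange this by letting nearby times share their random choices.

Fix integers $1\le W<L<P/4$. A seed consists of independent uniform variables in $[0,1)$: a **key**, two variables $U,Q$, and two variables $Y_c,Z_c$ for each delay $c$. The variable $Q$ is used only in Sec. 5.

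The **leader** $\ell(x)$ is the time of smallest key in $[x,x+L)$. Times with the same leader form a **block**, which has diameter less than $L$. We write $U(x),Q(x),Y_c(x),Z_c(x)$ for the variables in the seed of $\ell(x)$.

The integer $\ell(x)-x$ is uniform in $\{0,\dots,L-1\}$. The leaders of $x$ and $x+1$ differ exactly when the smallest key of $[x,x+L]$ is at an end, which has probability $2/(L+1)$.

**Definition 1.** Let $T\subseteq\mathbb Z_P$ contain $0$, and let $\Gamma=T-T+T-T$. The set $T$ is **separated** if its elements are pairwise at distance at least $2L$, and every $g\in\Gamma$ has $\|g\|\le W$ or $\|g\|\ge2L$. A time $x$ is **regular** if $\ell$ is constant on $[x+g-W,x+g+W]$ for every $g\in\Gamma$.

By a union bound,

$$\Pr(x\text{ is not regular})\le4W|T|^4/L.\tag{2}$$

We assume that all requests lie in a separated set $T$, whose elements we call **types**. The algorithm does not know $T$ in advance. For the rest of this section, *all probabilities are conditional on the keys*. The blocks are then fixed, and their variables are independent.

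### 3.2 Single Try

The first phase, `Single Try`, gives the requests consecutive subintervals of $[0,1)$, of lengths $p_1,p_2,\dots$. Let $\pi_a(s)$ be the total length given to type $a$ before step $s$. Set

$$f_s=1-\prod_{a\ne c_s}\big(1-\pi_a(s)\big),\qquad p_s=\min\Big\{\frac{\gamma}{1-f_s},\ 1-\sum_{t<s}p_t\Big\}.$$

A time $x$ **tries** at step $s$ if $U(x)$ lies in the $s$-th subinterval. It then **hits** the time $x+c_s$ of the second period. If this time was not hit earlier, $x$ joins $A_s$. Otherwise $x$ **loses**. The phase ends when the lengths sum to $1$.

With type $a$, a time $y$ can be hit only by $y-a$. The times $y-a$, $a\in T$, lie in different blocks. Hence a time that tries at step $s$ loses with probability $f_s$.

We say that step $s$ **serves** the amount $p_s(1-f_s)$, which is the probability that a given time joins $A_s$. This amount equals $\gamma$, except possibly at the last step. It is also the decrease of $\prod_a(1-\pi_a(s))$ caused by step $s$.

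If the phase never ends, every request is fully served. Assume from now on that it ends, and let $\pi_a$ be the final length of type $a$. Thus $\sum_a\pi_a=1$, and types not yet seen have $\pi_a=0$. Define

$$\beta=\prod_a(1-\pi_a),\qquad\beta_c=\prod_{a\ne c}(1-\pi_a),\qquad r=\beta-\frac14 .$$

The amount served so far is $1-\beta=3/4-r$, so $r>0$. It remains to be able to serve any amount below $r$. Put

$$\varphi_c=\sum_{s:\,c_s=c}p_sf_s,\qquad V_c=\sum_{a\ne c}\varphi_a .$$

Since $\sum_sp_sf_s=1-(1-\beta)=\beta$, we have $V_c=\beta-\varphi_c$.

**Lemma 3.** *For every type $c$, we have $\beta_cV_c\ge r$. For every type $a\neq c$, we have $\pi_a\le\big(\frac1{4r}-1\big)V_c$.*

*Proof.* A step of type $c$ has $f_s\le1-\beta_c$. Therefore

$$V_c\ge\beta_c(1-\pi_c)-\pi_c(1-\beta_c)=\beta_c-\pi_c .$$

Using $\beta_c\pi_c=\beta_c-\beta$, we get $\beta_cV_c\ge\beta-\beta_c(1-\beta_c)\ge r$.

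Let $u=1-\pi_c-\pi_a$. Then $\beta_c\le(1-\pi_a)e^{-u}$, so

$$\beta+\beta_c\pi_a=\beta_c(u+2\pi_a)\le\tfrac12(2-2\pi_a)(u+2\pi_a)e^{-u}\le\tfrac12 .$$

The last step applies $w\le e^{w-1}$ to both parentheses. Hence $0\le\beta_c\pi_a\le\frac14-r$, and the second claim follows from $1/\beta_c\le V_c/r$. ∎

### 3.3 Candidates

The free times of the first period are now those that lost. The free times of the second period are those never hit. We control their correlations with the following lemma.

**Lemma 4.** *Independent balls, not necessarily identically distributed, each fall in at most one of three urns. Let $O$ be the event that the first urn is occupied. Let $F$ and $F'$ be the events that the second and the third are empty. Then:*

*(a) $\Pr(O\cap F)\ge\Pr(O)\Pr(F)$. Equivalently, the events that two urns are occupied are negatively correlated.*

*(b) $\Pr(O)\Pr(O\cap F\cap F')\le\Pr(O\cap F)\Pr(O\cap F')$.*

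*Proof.* Let ball $v$ fall in the three urns with probabilities $z_v,a_v,b_v$. Part (a) follows from $1-z_v-a_v\le(1-z_v)(1-a_v)$.

For (b), we may assume $z\ne0$ and, by continuity, $z_v+a_v+b_v<1$ for all $v$. Let $G(w)=\prod_vw_v-\prod_v(w_v-z_v)$, which is positive when all $w_v>z_v$. The claim is

$$G(\mathbf 1)\,G(\mathbf 1-a-b)\le G(\mathbf 1-a)\,G(\mathbf 1-b).$$

For $u\ne v$, expanding gives

$$\partial_uG\,\partial_vG-G\,\partial_u\partial_vG=z_uz_v\prod_{t\ne u,v}w_t(w_t-z_t)\ge0 .$$

Moreover, $G$ is affine in each variable. So all second partial derivatives of $\log G$ are nonpositive. The mixed derivative of $(\lambda,\mu)\mapsto\log G(\mathbf 1-\lambda a-\mu b)$ is then nonpositive, and we integrate it over $[0,1]^2$. ∎

Consider a time $x$, a type $c$ and a step $s$ with $c_s\ne c$. We define two events, which depend only on the blocks other than that of $x$:

- $O(x,s)$: one of these blocks hits $x+c_s$ before step $s$;
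- $F(x,c)$: none of these blocks ever hits $x+c$.

Their probabilities are $f_s$ and $\beta_c$. Given that $x$ tries at step $s$, they say that $x$ loses and that $x+c$ is free. A block cannot hit two times at distance $2L$ or more. So Lemma 4(a) applies with the blocks as balls, and the intersection has probability at least $f_s\beta_c$. By Lemma 3, the number

$$\theta(x,s,c)=\frac r{V_c}\cdot\frac{f_s}{\Pr\big(O(x,s)\cap F(x,c)\big)}$$

is at most $1$. Steps with $f_s=0$ produce no losers, and we omit them below.

**Definition 2.** The pair $(x,c)$ is a **candidate** if $x$ lost at a step $s$ with $c_s\ne c$, the time $x+c$ was never hit, and $Y_c(x)<\theta(x,s,c)$.

Summing over $s$ gives, for all $x$ and $c$,

$$\Pr\big((x,c)\text{ is a candidate}\big)=\sum_{s:\,c_s\ne c}p_sf_s\frac r{V_c}=r.\tag{3}$$

For each type $c'\ne c$, exactly two pairs of type $c'$ **conflict** with $(x,c)$. They are $(x,c')$ in the first period and $(x+c-c',c')$ in the second. The next lemma says that, on average, at most one of the two is a candidate.

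**Lemma 5.** *Let $x$ be regular and $c'\neq c$. Let $N_{c'}$ be the number of candidates of type $c'$ that conflict with $(x,c)$. Then $\mathbb E[N_{c'}\mid(x,c)\text{ is a candidate}]\le1$.*

*Proof.* We bound the probability of each conflict. The variables $Y_c$ and $Y_{c'}$ involved are independent.

*First period.* For a step $s$ with $c_s\notin\{c,c'\}$, the times $x+c_s$, $x+c$ and $x+c'$ are pairwise at distance at least $2L$. Lemma 4(b) gives

$$\Pr\big(O(x,s)\cap F(x,c)\cap F(x,c')\big)\,\theta(x,s,c)\,\theta(x,s,c')\le\frac{r^2f_s}{V_cV_{c'}} .$$

Multiply by $p_s$ and sum over these steps. The pairs $(x,c)$ and $(x,c')$ are both candidates with probability at most

$$\frac{r^2(\beta-\varphi_c-\varphi_{c'})}{(\beta-\varphi_c)(\beta-\varphi_{c'})}\le\frac{r^2}\beta.\tag{4}$$

*Second period.* Let $y=x+c$ and $x'=y-c'$. Let $H$ be the event that $y$ is never hit. It has probability $\beta$, and it constrains each block separately, so the blocks remain independent given $H$. Given $H$, the times $x$ and $x'$ try at steps $s$ and $s'$ with probability

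$$\frac{p_s}{1-\pi_c}\cdot\frac{p_{s'}}{1-\pi_{c'}}\qquad(c_s\ne c,\ c_{s'}\ne c').$$

Fix such steps, and put $z=x+c_s$ and $z'=x'+c_{s'}$. Let $\bar f=\Pr(O(x,s)\mid H)$. This equals $\Pr(O(x,s)\mid F(x,c))$, so

$$\bar f\ge f_s,\qquad\theta(x,s,c)=\frac r{V_c\beta_c}\cdot\frac{f_s}{\bar f}.$$

Define $\bar f'$ in the same way for $x'$ and $s'$.

Call a block *external* if it contains neither $x$ nor $x'$. Let $E$ be the event that an external block hits $z$ before step $s$, and $E'$ the event that one hits $z'$ before step $s'$. Given $H$, their probabilities are at most $\bar f$ and $\bar f'$, and they do not depend on the tries of $x$ and $x'$. Let $\rho$ be the probability that both $x$ and $x'$ lose, given $H$ and the two steps. Since $z-z'\in\Gamma$, there are two cases.

- Suppose $\|z-z'\|\ge2L$. No block hits both $z$ and $z'$, so both times lose exactly when $E\cap E'$ holds. Lemma 4(a) gives $\rho\le\bar f\bar f'$.
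- Suppose $\|z-z'\|\le W$. We then call the types $(c_s,c_{s'})$ *linked*. By regularity, $z-a$ and $z'-a$ are in the same block for every type $a$. Hence $z$ and $z'$ are hit by the same blocks at the same steps. If both times lose, such a hit occurs before step $\min(s,s')$, and it comes from an external block. Again $E\cap E'$ holds, and $\rho\le\min(\bar f,\bar f')\le\sqrt{\bar f\bar f'}$.

So $\rho f_sf_{s'}/(\bar f\bar f')$ is at most $f_sf_{s'}$ in the first case, and at most $\sqrt{f_sf_{s'}}$ in the second. By Cauchy–Schwarz, $\sum_{s:c_s=a}p_s\sqrt{f_s}\le\sqrt{\pi_a\varphi_a}$. We sum over $s,s'$ and use $(1-\pi_c)\beta_c=(1-\pi_{c'})\beta_{c'}=\beta$. The probability that $(x,c)$ and $(x',c')$ are both candidates is at most

$$\frac{r^2}{\beta V_cV_{c'}}\Big(V_cV_{c'}+\sum_{\substack{(a,a')\text{ linked}\\a\ne c,\ a'\ne c'}}\sqrt{\pi_a\varphi_a\,\pi_{a'}\varphi_{a'}}\Big).\tag{5}$$

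Distinct types are more than $2W$ apart, so each type occurs in at most one linked pair in each position. By Cauchy–Schwarz and Lemma 3, the sum in (5) is at most

$$\Big(\sum_{a\ne c}\pi_a\varphi_a\Big)^{1/2}\Big(\sum_{a'\ne c'}\pi_{a'}\varphi_{a'}\Big)^{1/2}\le\Big(\frac1{4r}-1\Big)V_cV_{c'} .$$

Therefore (5) is at most $r/(4\beta)$. Adding (4) gives $r(r+\frac14)/\beta=r$, and we conclude by (3). ∎

### 3.4 Second Chance

The second phase, `Second Chance`, serves what remains of the last request of `Single Try`, and then all later requests. It keeps a counter $q_c$ for each type, initially $0$. To serve an amount $\gamma'$ of type $c$, it increases $q_c$ by

$$\sigma=\frac{\gamma'}{r\prod_{a\ne c}(1-q_a)} .$$

The candidates $(x,c)$ for which $Z_c(x)$ lies between the old and the new value of $q_c$ are **called**. If no conflicting candidate was called earlier, $x$ joins the set of the current request.

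This operation decreases $r\prod_a(1-q_a)$ by exactly $\gamma'$. So this quantity always equals $3/4$ minus the total amount served in both phases. It stays positive, and no counter reaches $1$.

**Theorem 6.** *Suppose that the requests lie in a separated set and that the demand is below $3/4$. The two phases produce online sets $A_s$ with the following properties.*

*(i) The sets $A_s$ are pairwise disjoint, and so are the sets $A_s+c_s$.*

*(ii) Given the keys, every regular time lies in $A_s$ with probability at least $\gamma$.*

*(iii) Whether $x\in A_s$ is a function of $(\omega_{\ell(x+g)})_{g\in\Gamma}$. This function is the same for all $x$ and ignores the variables $Q$. In particular, if $x\in A_s$ is regular, then $[x-W,x+W]\subseteq A_s$.*

*Proof.* In the first phase, each time tries once and only first hits are accepted. Candidates use times left free by that phase. Of two conflicting candidates, the one called later is refused. This proves (i).

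For (ii), consider an operation of the second phase and a regular time $x$. The pair $(x,c)$ and the pairs in conflict with it use distinct $Z$-variables, since $x$ and $x+c-a$ lie in different blocks for $a\ne c$. These variables are independent of the set of candidates. By (3), Jensen's inequality and Lemma 5, the operation accepts $x$ with probability

$$r\sigma\,\mathbb E\Big[\prod_{a\ne c}(1-q_a)^{N_a}\ \Big|\ (x,c)\text{ is a candidate}\Big]\ge r\sigma\prod_{a\ne c}(1-q_a)=\gamma' .$$

The amounts served to a request in the two phases sum to $\gamma$, which proves (ii).

For (iii), the result of the try of $x$ and the candidacy of $(x,c)$ depend only on the blocks that meet $x+T-T$. The number $\theta$ depends on $x$ only through which of these times share a block. This can be read from the keys of their leaders, which are almost surely distinct. Acceptance in the second phase involves only pairs based in $x+T-T$. So only blocks that meet $x+\Gamma$ matter. ∎

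## 4 Rare Delays

A delay that occurs only a few times cannot fill a set of its own. Such delays will share a set $S$ of starting times, available in both periods.

The algorithm `Random Fit` has an integer parameter $t$ and starts with $S_0=S_0'=S$. For message $i$, it draws $t$ independent uniform offsets. It takes the first one, $x$, such that $x\in S_{i-1}$ and $x+d_i\in S_{i-1}'$, and deletes these two elements to obtain $S_i$ and $S_i'$. If there is no such offset, it **rejects** the message and leaves the sets unchanged.

**Lemma 7.** *For all $C,\alpha,\zeta>0$, there are $t$ and $\eta>0$ such that the following holds for large $P$. Let $S$ be $C$-local. Let $d_1,\dots,d_N$ be fixed delays, with $N\le\mathbb E|S|-\alpha P$ and no value occurring more than $\eta P$ times. Then `Random Fit` rejects at most $\zeta P$ messages in expectation.*

*Proof.* Compare two runs that differ by resampling one seed, or the draws of one message. Let $D$ be the total number of elements on which their two pairs of sets differ. The resampling creates at most $D_0=\max(2C,4)$ differences.

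A later message acts identically in both runs unless one of its draws meets a difference. This has probability at most $tD/P$, and $D$ then grows by at most $4$. The conditional expectation of the next value of $D^2$ is thus at most

$$D^2+\frac{tD}P(8D+16)\le\Big(1+\frac{24t}P\Big)D^2 .$$

As $N\le P$, we have $\mathbb ED^2\le C_1:=e^{24t}D_0^2$ throughout. Let $\Phi(S_i,S_i')$ be a complex-valued function that changes by at most $1$ when an element is added to or removed from one of the two sets. The Efron–Stein inequality gives

$$\operatorname{Var}\Phi\le C_1P.\tag{6}$$

Let $g_i(d)=|S_i\cap(S_i'-d)|$ be the number of offsets available to delay $d$. The law of $(S_i,S_i')$ is invariant under translation, and both sets have expected size at least $\alpha P$. Let $\kappa(d)$ be the covariance of the events $0\in S_i$ and $d\in S_i'$. Then $\mathbb Eg_i(d)\ge(\alpha^2+\kappa(d))P$.

For a character $\chi$ of $\mathbb Z_P$, the covariance of $\sum_{y\in S_i'}\chi(y)$ and $\sum_{x\in S_i}\chi(x)$ is $P\sum_d\kappa(d)\chi(d)$. By (6) and Cauchy–Schwarz, its modulus is at most $C_1P$. Parseval's identity gives $\sum_d\kappa(d)^2\le C_1^2$. Hence $\mathbb Eg_i(d)\ge\alpha^2P/2$ for all but at most $4C_1^2/\alpha^4$ delays, which we call *exceptional at $i$*.

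Cut the input into groups of $\lceil\alpha^2P/16\rceil$ consecutive messages. Consider a message of delay $d$ in a group that starts after message $i$, with $d$ not exceptional at $i$. By (6) and Chebyshev's inequality, $g_i(d)\ge\alpha^2P/4$ except with probability $16C_1/(\alpha^4P)$. Each earlier message of the group removes at most two of these offsets, so at least $\alpha^2P/8$ remain. The expected number of rejections is therefore at most

$$e^{-t\alpha^2/8}P+\Big(\frac{16}{\alpha^2}+1\Big)\frac{4C_1^2}{\alpha^4}\,\eta P+\frac{16C_1}{\alpha^4}.$$

Choose $t$ large, then $\eta$ small, then $P$ large. ∎

## 5 Arbitrary Delays

Let $1/\delta\ge10$ be an integer. Using Lemma 2, we work with sizes at most a constant $K$, and we put $\zeta=\delta^3/(16K)$.

### 5.1 The Reserve

We set aside the **reserve** $R=\{x:Q(x)<\delta\}$ in both periods. A message sent to the reserve takes any offset that keeps it inside $R$ in both periods and creates no collision.

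**Lemma 8.** *Fix $L\ge16K$. With probability tending to $1$ as $P$ grows, the reserve accepts every sequence of at most $\delta^2P/(8K)=2\zeta P/\delta$ messages.*

*Proof.* For a delay $d$, let $R_d$ be the set of times $x$ such that $[x,x+K)$ and $[x+d,x+d+K)$ lie in $R$. With probability at least $1-4K/L\ge3/4$, each of these intervals lies in a single block. Hence $\mathbb E|R_d|\ge\frac34\delta^2P$.

The set $R_d$ is $2(K+L)$-local. By (1) and a union bound, all $R_d$ have size at least $\delta^2P/2$ with probability tending to $1$. Each message already in the reserve forbids fewer than $4K$ offsets. ∎

### 5.2 The Algorithm

Two obstacles remain. Some delays are too numerous for Sec. 3 and too often repeated for Sec. 4. Also, the frequent delays need not be separated. We avoid both by choosing at random the meaning of "frequent" and the length of the blocks.

**Parameters.** We define thresholds $1=\eta_1>\eta_2>\cdots$. Given $\eta_j$, let $h=\lfloor1/\eta_j\rfloor+1$ and $\gamma=\delta/(hK)$. Define $h^4/\delta$ **scales** $(W_i,L_i)$ by

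$$W_1=2K,\qquad L_i=4h^4KW_i/\delta,\qquad W_{i+1}=4L_i .$$

Let $C=3h^4\max_iL_i$. Apply Lemma 7 with parameters $C$, $\delta\gamma/K$ and $\zeta\gamma$ to obtain $t$ and $\eta$. Set $\eta_{j+1}=\min(\eta,\eta_j/2)$.

The algorithm draws $j$ uniformly in $\{1,\dots,1/\zeta\}$. It then draws one of the corresponding scales $(W,L)$ uniformly, and finally the seeds.

**Classes.** The **rank** of a message is the number of messages received so far with its delay, itself included. A message is **frequent** if its rank exceeds $\eta_jP$, and **rare** if its rank is at most $\eta_{j+1}P$. All other messages are sent to the reserve.

Frequent messages are grouped in classes by delay and size, and rare messages by size alone. There are at most $P$ messages, hence at most $h-1$ frequent delays and at most $hK$ classes.

**Types.** Start with $T=\{0\}$. Rare classes have type $0$. When a new frequent delay appears, its type is an element of $T$ within distance $W/2$ of it, if one exists. Otherwise the delay is added to $T$ and is its own type. The algorithm stops if $T$ ceases to be separated.

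**Batches.** A class of size $k$ is cut into consecutive batches of $n_k=\lfloor(1-4\delta)\gamma P/k\rfloor$ messages. When a batch of type $c$ begins, we submit the request $c$ to the procedure of Sec. 3 and obtain a set $A$.

Write $I_x=[x-W,x+W]$. The set $S$ of **slots** of the batch consists of the times $x$ such that:

- $k$ divides $\ell(x)-x$, and $\ell$ is constant on $[x,x+k)$;
- $I_x\subseteq A$;
- $I_x$ and $I_x+c$ are disjoint from $R$.

A frequent message takes an unused slot of its batch as its offset. A rare message is handled by `Random Fit` on the slots of its batch, and goes to the reserve if it is rejected.

**Theorem 9.** *For all $\varepsilon>0$ and $\Lambda\ge1$, there are $m_0$ and a randomized online algorithm with the following property. If $P\ge m_0\tau$, it succeeds with probability at least $1-\varepsilon$ on every fixed input with sizes in $[\tau,\Lambda\tau]$ and load at most $3/4-\varepsilon$. For fixed $\varepsilon$ and $\Lambda$, its running time is polynomial in $P/\tau$ and $\log P$.*

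*Proof.* Take $\delta\le\varepsilon/7$ and apply Lemma 2. The new load is at most $3/4-5\delta$. The new period, still denoted by $P$, is at least $m_0$. We run the algorithm above.

*The scale.* Fix $j$, and let $D$ consist of $0$ and the frequent delays. Call the scale *good* if no element $g$ of $D-D+D-D$ has $W/2<\|g\|<2L$. There are at most $h^4$ such elements, and the intervals $(W_i/2,2L_i)$ are disjoint. So the scale is good with probability at least $1-\delta$.

Fix a good scale. Then $T$ is separated. The batches and requests are determined by the input, by $j$ and by the scale, so they are independent of the seeds.

*The demand.* For large $P$, a complete batch has load at least $(1-5\delta)\gamma$. Each class has at most one incomplete batch. The demand is therefore at most

$$\frac{3/4-5\delta}{1-5\delta}+hK\gamma=\frac{3/4-5\delta}{1-5\delta}+\delta<\frac34 .$$

Thus Theorem 6 applies, and there are at most $1/\gamma$ batches.

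*Validity.* The first condition on slots makes the intervals $[x,x+k)$, $x\in S$, pairwise disjoint. A rare batch uses each of them at most once in each period. A frequent batch uses them in the first period, and their translates by its common delay $d$ in the second. So there is no collision within a batch.

For a frequent batch, $\|d-c\|+k\le W$ gives $[x+d,x+d+k)\subseteq I_x+c$. Hence every batch stays in $A\setminus R$ in the first period and in $(A+c)\setminus R$ in the second. By Theorem 6(i), different batches do not collide, and none meets the reserve.

*The number of slots.* By (2), a time $x$ is regular and satisfies $k\mid\ell(x)-x$ with probability at least $1/k-\delta/K$. Condition on keys for which this holds. By Theorem 6, $I_x\subseteq A$ with probability at least $\gamma$. Since $0,c\in\Gamma$, each of $I_x$ and $I_x+c$ lies in a single block. Both avoid $R$ with probability at least $1-2\delta$, independently of $A$. Therefore

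$$\mathbb E|S|\ge(1-3\delta)\gamma P/k\ge n_k+\delta\gamma P/K.\tag{7}$$

By Theorem 6(iii), $S$ is $C$-local, with $\Delta=\Gamma+[-W,W+L)$. By (1), all frequent batches have enough slots with probability tending to $1$.

*The reserve.* By (7) and Lemma 7, each rare batch rejects at most $\zeta\gamma P$ messages in expectation, for a total of at most $\zeta P$. A given message is neither frequent nor rare for at most one value of $j$. On average over $j$, such messages also number at most $\zeta P$.

By Markov's inequality, the probability that the scale is good and more than $2\zeta P/\delta$ messages go to the reserve is at most $\delta$. With Lemma 8, the total failure probability is at most $2\delta+o(1)$. This is below $\varepsilon$ when $m_0$ is large.

Finally, all parameters are bounded in terms of $\varepsilon$ and $\Lambda$. Each slot is recognized from a bounded number of seeds, and a message is placed by scanning at most $P$ offsets. The seeds are used only through the order of the keys and comparisons with rational numbers. This gives the running time. ∎

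### 5.3 Spread Delays

When no delay is popular, Sec. 3 is not needed and almost the whole link can be filled.

**Theorem 10.** *For every $\varepsilon>0$, there are $\eta>0$, $m_0$ and a randomized online algorithm with the following property. Let all messages have size $\tau$, with $P\ge m_0\tau$ and load at most $1-\varepsilon$. Suppose that no interval of $\tau$ consecutive times contains the delays of more than $\eta P/\tau$ messages. Then the algorithm succeeds with probability at least $1-\varepsilon$.*

*Proof.* Apply Lemma 2 with $\delta\le\varepsilon/5$, and denote the new period by $P$. The new messages have a common size $k\le K$ and load at most $1-3\delta$. No delay occurs more than $\eta P$ times.

Take $L=16K^2/\delta$. Let $S$ be the set of times $x\notin R$ such that $k\mid\ell(x)-x$ and $\ell$ is constant on $[x,x+k)$. It is $(K+L)$-local, and

$$\mathbb E|S|\ge(1-\delta)\Big(\frac1k-\frac{2K}L\Big)P\ge(1-2\delta)\frac Pk .$$

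Run `Random Fit` on $S$, with $t$ and $\eta$ given by Lemma 7 for the parameters $K+L$, $\delta/K$ and $\zeta$. Send rejected messages to the reserve. By Markov's inequality and Lemma 8, the failure probability is at most $\delta/2+o(1)$. ∎

Independent uniform delays satisfy the hypothesis on intervals with probability tending to $1$ as $P/\tau$ grows, by a Chernoff bound.

## 6 Conclusion

For long periods, a randomized online algorithm can reliably fill a shared link up to any load below $3/4$, without buffering and without moving any message. No higher load can be guaranteed. The threshold does not depend on the message size. For size one, Hall's theorem shows that not knowing the future costs exactly a quarter of the link.

The first limitation of this result is that it is asymptotic. The iterated choice of thresholds makes $m_0$ far larger than any real network, and we make no claim about practical performance. It would be useful to know how fast the achievable load approaches $3/4$.

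The second limitation is that the input must not depend on the random choices of the algorithm. Theorem 1 also applies to deterministic algorithms, but we do not know whether they can reach $3/4$. The thresholds for networks with more contention points, and for networks in which antennas may also leave, remain open as well.
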